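# Scanning after the Snap: Common Tokens Can Steer Attention along Any Path in a 1-layer Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

The scan-and-snap theory of Tian, Wang, Chen and Du gives an orderly account of training a 1-layer Transformer. Attention leaves a lone common token, ranks the distinct tokens by frequency, and then nearly freezes. We show that this account cannot be extended to arbitrary sets of common tokens, even if every token is arbitrarily close to being distinct. We use their model with one query, infinitely long inputs, zero initialization, a large vocabulary and a decoder that learns much faster than attention. For **every continuous path** of attention patterns, we construct a dataset on which the attention of one class traces that path to any given accuracy and remains near its endpoint. With $O(D)$ classes and $O(D)$ occurring tokens, attention can switch between two tokens $2^D$ times. Deciding which of two tokens eventually wins is PSPACE-hard. The weak-correlation condition of the original theory holds throughout training. The results apply both to the leading-order attention equation of that theory and to exact gradient flow on the two layers together.

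## 1 Introduction

A Transformer learns which tokens to combine, and a theory of training should predict this choice from the data. Tian et al. [1] give such a prediction for one attention layer followed by normalization and a linear decoder. They call a token *distinct* if it occurs before only one next token, and *common* otherwise. In their analysis, distinct tokens gain attention in order of frequency. After a phase transition, called the snap, the pattern changes very slowly.

Their treatment of common tokens is more limited. Suppression is proved for a single common token [1, Theorem 2(b)], and for several under a symmetry among all classes [1, Corollary 2]. The estimate of the snap also uses a single common token. In text, however, even a very informative word occasionally occurs elsewhere. One would therefore like a rule that covers many common tokens, at least when the overlaps are tiny.

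We show that tiny overlaps already permit essentially arbitrary behavior. In the single-query, long-sequence, fast-decoder regime, with a sufficiently large vocabulary, we prove three results.

- **Arbitrary paths** (Theorem 3). The attention of one class can approximately trace any prescribed continuous path. In particular, it can visit tokens in any order and finish on the rarest one.
- **Exponentially many reversals** (Theorem 4). With $K$ classes, 99% of its attention can move from one token to another $2^{\Omega(K)}$ times.
- **No efficient rule** (Theorem 5). Unless P = PSPACE, no polynomial-time criterion predicts the winning token.

We choose only the token probabilities, the vocabulary size and a small ratio of learning rates. Tokens are one-hot and all weights start at zero. Under exact gradient flow, the prescribed motion takes place after the snap time of [1], while every class is predicted correctly and the loss decreases to zero.

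The proof has two main steps. We first show that training approximately descends an explicit *overlap energy*. We then show that pairs of auxiliary classes can shape this energy into any polynomial. A polynomial with a long narrow valley forces attention to follow the valley.

**Comparison with later work on attention dynamics.** JoMA [2] finds attention that becomes sparse and then denser in the presence of a nonlinear MLP. Chen et al. [3] identify recurring cycles of focus and dilution on Markov data with trainable embeddings, and analyze the stages of one cycle. These are the closest non-monotonicity results we know. They explain particular motions, whereas we realize every motion with fixed embeddings and a linear decoder. On the positive side, Varre et al. [4] prove order preservation and a one-hot limit in a value-softmax model under a condition on the initialization. Vashisht and Ramaswamy [5] reduce a symmetric model with distinct and common tokens to two scalar equations.

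## 2 Related Works

**Implicit bias.** Gradient methods maximize the margin of linear classifiers on separable data [6], and related results describe token selection by attention [7]. We adapt the argument of Lyu and Li [8] that a smoothed normalized margin increases. Here the model is homogeneous in the decoder only.

**Universality and hardness of dynamics.** Arbitrary dynamics can be embedded in models of competing species [9] and approximated by learning in matrix games [10]. PSPACE-hardness is known for online gradient descent [11] and for homotopy methods [12]. Our valleys follow the idea of Nesterov's Chebyshev–Rosenbrock function [13]. Obtaining polynomials from Taylor coefficients of a ridge function is classical [14], although we must do it with positive weights. Our contribution is to realize these mechanisms through weak token overlaps, from zero initialization.

## 3 Problem Setting

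**Notation.** We use the model of [1] with no positional encoding, infinite sequence length and one query token. The vocabulary has size $M$. There are $K\ge2$ equally likely classes, indexed by their next tokens $n\in[K]$. Class $n$ has contextual token distribution $\mathbb P(\cdot|n)$. A token *occurs* if it has positive probability in some class.

The parameters are the attention logits $z\in\mathbb R^M$ and the decoder $Y\in\mathbb R^{M\times M}$, both initially zero. Put
$$\tilde c_{l|n}=\mathbb P(l|n)e^{z_l},\qquad c_n=\tilde c_n/\|\tilde c_n\|_1,\qquad f_n=\tilde c_n/\|\tilde c_n\|_2 .$$
Thus $c_n=(c_{l|n})_l$ is the attention of class $n$, and $f_n$ is the input to the decoder. Let $F=[f_1,\dots,f_K]$, $G=F^\top F=I+E$ and $P_n^\perp=I-f_nf_n^\top$.

Unmarked norms are Euclidean or Frobenius. We write $\Delta_m$ for the probability simplex on tokens $1,\dots,m$, and pad its vectors with zeros when needed.

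### 3.1 Two Training Dynamics

Let $q_{nj}=f_n^\top Y(e_n-e_j)$ for $j\in[M]\setminus\{n\}$. The **exact flow** is gradient flow on the cross-entropy loss:
$$\mathcal L=\frac1K\sum_n\ln\Big(1+\sum_{j\ne n}e^{-q_{nj}}\Big),\qquad \dot Y=-\eta_Y\nabla_Y\mathcal L,\qquad \dot z=-\eta_Z\nabla_z\mathcal L. \tag{1}$$

The **reduced flow** is the attention equation of [1, Lemma 4]:
$$\dot z=-\eta_Z\gamma(t)\sum_n\operatorname{diag}(f_n)P_n^\perp\sum_{n'\ne n}\beta_{nn'}f_{n'},\qquad \beta=I-G^{-1}. \tag{2}$$
This $\beta$ is the coefficient derived in [1], without its sampling errors and $O(1/M)$ corrections. About the speed coefficient we use only that $\gamma\ge0$ and $\int_0^\infty\gamma=\infty$, as is the case in [1].

**Lemma 1.** *For every symmetric matrix $\beta$,*
$$\sum_n\operatorname{diag}(f_n)P_n^\perp\sum_{n'}\beta_{nn'}f_{n'}=\sum_{n<n'}\beta_{nn'}\nabla_zE_{nn'}. \tag{3}$$
*Consequently the reduced flow is $\dot z=\frac12\eta_Z\gamma(t)\nabla_z\ln\det G$.*

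### 3.2 Data Generation

Each occurring token $l$ has an *owner* class $o(l)$, a base weight $\bar p_l>0$, and leak coefficients $a_{nl}\ge0$ for $n\ne o(l)$. Every class owns at least one token. These parameters define a *family* of datasets indexed by $\epsilon>0$:
$$\mathbb P(l|n)\propto\begin{cases}\bar p_l,&n=o(l),\\ \epsilon\,a_{nl}\,\bar p_l,&n\neq o(l).\end{cases}$$
The family has *size* $N\ge3$ if $N$ bounds the number of occurring tokens and all $a_{nl}$, $\bar p_l$ and $1/\bar p_l$.

A dataset is **$\delta$-pure** if $\sum_{n\ne o(l)}\mathbb P(l|n)\le\delta\,\mathbb P(l|o(l))$ for every occurring token $l$. For small $\delta$, every token is almost distinct.

**Overlap energy.** Put $w_l=\bar p_l^2e^{2z_l}$ and $\Sigma_n=\sum_{o(l)=n}w_l$. Define $\bar E_{nn}=0$ and
$$\bar E_{nn'}=\frac{\sum_{o(l)=n}a_{n'l}w_l+\sum_{o(l)=n'}a_{nl}w_l}{\sqrt{\Sigma_n\Sigma_{n'}}},\qquad H(z)=\sum_{n<n'}\bar E_{nn'}^2. \tag{4}$$
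On the box $U_N=\{\|z\|_\infty\le\ln N\}$ we have
$$E=\epsilon\bar E+O(\epsilon^2),\qquad \nabla_zE=\epsilon\nabla_z\bar E+O(\epsilon^2). \tag{5}$$
Throughout, $O(\epsilon^j)$ hides a fixed power of $N$ and is uniform in $M$. Appendix A proves Lemma 1 and (5).

### 3.3 Assumptions

We quantify the large vocabulary and the fast decoder as follows.

**Assumption 1.** $M\ge\epsilon^{-3}$ and $0<\eta_Z/\eta_Y\le\epsilon^{10}/\ln^2M$.

The analysis in [1, Assumption 2] also requires $M\gg K^2$ and weak correlations:
$$6/\sqrt M\le|\lambda|<1/K\quad\text{for every eigenvalue }\lambda\text{ of }E. \tag{WC}$$
In our examples $M\gg K^2$ follows from Assumption 1. We will prove that (WC) holds at all times.

## 4 Dynamics of $Y$

In the exact flow the decoder grows without bound. Its long-run effect on attention is governed by the best available margin,
$$\mu(z)=\max_{\|Y\|=1}\min_{n,\,j\ne n}q_{nj}.$$

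**Lemma 2 (Margin and overlap).** *There is an absolute constant $C$ with the following property. Consider a family of size $N$, with $\epsilon\le N^{-C}$, $M\ge\epsilon^{-3}$ and $z\in U_N$. The minimum-norm decoder with all $q_{nj}\ge1$ has the form $F\Lambda$, where*
$$\Lambda\Lambda^\top=I-2E+O(\epsilon^2),\qquad \mu(z)^{-2}=K-\frac KM+2\epsilon^2H(z)+O(\epsilon^3).$$

Increasing the margin and increasing $\det G$ therefore both amount to decreasing $H$, to leading order. The two flows need not have the same trajectories, but they share two properties that suffice for us.

**Theorem 1 (Both flows descend the overlap energy).** *There is an absolute constant $C$ such that the following holds for a family of size $N$, with $\epsilon\le N^{-C}$, under Assumption 1 and either flow.*

**(a)** *If $z$ stays in $U_N$ up to time $t$, then $H(z(t))\le H(0)+O(\epsilon)$.*

**(b)** *If $z$ stays in $U_N$ forever, it has a limit point $z_\infty$ with*
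$$\|\nabla H(z_\infty)\|=O(\epsilon),\qquad \limsup_{t\to\infty}H(z(t))\le H(z_\infty)+O(\epsilon).$$

The proofs are in Appendix B. For the exact flow they also give a time, at least $\epsilon^{-4}K\ln M/\eta_Y$, before which $\|z\|\le\epsilon$ and after which every class is predicted correctly. This is far beyond the snap time of about $2K\ln M/\eta_Y$ in [1, Theorem 4].

## 5 Programming the Self-attention

Fix a *watched class* $\star$ that owns tokens $1,\dots,d$. Every other class owns one token. Use the coordinates
$$x_l=w_l/\Sigma_\star\quad(l\le d),\qquad s_n=\ln(\Sigma_n/\Sigma_\star)\quad(n\ne\star).$$
Then $x\in\Delta_d$, and on $U_N$,
$$\|c_\star-\operatorname{att}(x)\|_1=O(\epsilon),\qquad \operatorname{att}(x)_l:=\frac{\sqrt{x_l}}{\sum_j\sqrt{x_j}}. \tag{6}$$
Functions on $\Delta_d$ are regarded as functions of $x_1,\dots,x_{d-1}$.

**A two-class gadget.** A gadget is a pair of classes $(i,i')$, with a weight $\alpha_i\ge1$ and a positive affine function $A_i$ on $\Delta_d$. Its only leaks are these:

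- Each token $l\le d$ leaks into $i$ with coefficient $\sqrt{\alpha_i}A_i(e_l)$, and into $i'$ with coefficient $\sqrt{\alpha_i}$.
- The token of $i$ leaks into $i'$ with coefficient $\sqrt{\alpha_i}$.
- The token of $i'$ leaks into both $i$ and $\star$ with coefficient $\sqrt{\alpha_i}$.

Substitution in (4) gives
$$\bar E_{\star i}=\sqrt{\alpha_i}A_i(x)e^{-s_i/2},\quad \bar E_{\star i'}=2\sqrt{\alpha_i}\cosh\frac{s_{i'}}2,\quad \bar E_{ii'}=2\sqrt{\alpha_i}\cosh\frac{s_i-s_{i'}}2. \tag{7}$$
Entries between different gadgets vanish. Hence $H=\sum_i\alpha_i\,h(A_i(x),s_i,s_{i'})$, where
$$h(A,\sigma,\sigma')=A^2e^{-\sigma}+2\cosh\sigma'+2\cosh(\sigma-\sigma')+4 .$$
This function is $\frac12$-strongly convex in $(\sigma,\sigma')$. Let $\phi(A)$ be its minimum, and let $s^*(x)$ minimize $H(x,\cdot)$. The energy that remains for the watched class is
$$\Psi(x)=H(x,s^*(x))=\sum_i\alpha_i\,\phi(A_i(x)).$$

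Probabilities are nonnegative, so gadgets can only be added. This turns out to be no restriction, because every derivative of $\phi$ takes both signs.

**Lemma 3 (Overlaps approximate every polynomial).** *Let $B\ge2$. Let $V$ be a polynomial of degree at most $k$ with coefficients bounded by $B$ and with $r$ nonconstant monomials, where $1\le r\le B$. There are $O_k(r)$ gadgets and a constant $\Psi_0$ such that $\Psi-\Psi_0-V$ and its gradient have norm at most $1/(8B^2)$ on $\Delta_d$. The weights satisfy $1\le\alpha_i\le B^{O_k(1)}$. The functions $A_i$ take values in a compact subset of $(0,\infty)$ that depends only on $k$.*

**Theorem 2 (Prescribing the landscape).** *Let $V$ be as in Lemma 3, with $d\le B$ and $V(x^0)\le1$. Let $S$ be the connected component of $\{V\le2\}$ containing $x^0$. Suppose that on $S$,*
$$\min_{l\le d}x_l\ge1/B,\qquad 0\le V\le B\|\nabla V\| .$$
*There are a constant $C_k$ and a family with $O_k(r)$ classes such that, for $\epsilon\le B^{-C_k}$, under Assumption 1 and either flow:*

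**(a)** *The dataset is $1/B$-pure, and (WC) holds at all times.*

**(b)** *$x(0)=x^0$, and $x(t)\in S$ and $\|c_\star(t)-\operatorname{att}(x(t))\|_1\le1/B$ at all times.*

**(c)** *$V(x(t))\le1/B$ for all sufficiently large $t$.*

**Following a solution curve.** We apply this theorem to valleys around solution curves of polynomial equations. A *regular branch* of degree $k$ and size $B\ge2$ consists of:

- a polynomial map $R:\mathbb R\times\mathbb R^J\to\mathbb R^J$ of degree at most $k$, with $J$ and all coefficients bounded by $B$;
- a continuous curve $\Gamma:[-1,3]\to[-1,1]^J$ with $R(\theta,\Gamma(\theta))=0$ and $\|\partial_yR(\theta,\Gamma(\theta))^{-1}\|_{\rm op}\le B$.

For a specified $m\le J+1$, its *output* is $\xi=(\Gamma_1,\dots,\Gamma_{m-1},1-\sum_{l<m}\Gamma_l)$, which we require to lie in $\Delta_m$. Let $r_j$ be the number of monomials of $R_j$.

**Corollary 1.** *Every regular branch has a $1/B$-pure dataset, with $O_k(\sum_jr_j^2)$ classes and occurring tokens and with $\epsilon=B^{-O_k(1)}$, for which the following holds under Assumption 1 and either flow. Condition (WC) holds at all times, and there is a continuous $\theta:[0,\infty)\to[-1,3]$ such that*
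$$\theta(0)=0,\qquad \|c_\star(t)-\operatorname{att}(\xi(\theta(t)))\|_1\le1/B\ \text{ for all }t,\qquad |\theta(t)-1|\le1/B\ \text{ for large }t.$$

The proofs are in Appendix C.

## 6 After the Snap: What Attention Can Still Do

Each theorem in this section holds for both flows and for every choice of $M,\eta_Y,\eta_Z$ satisfying Assumption 1 for the constructed dataset. In each, (WC) holds at all times. The proofs are in Appendix D.

**Theorem 3 (Any path).** *Let $m\ge2$ and $\delta>0$, and let $p:[0,1]\to\Delta_m$ be continuous. There is a $\delta$-pure dataset on which*
$$\|c_\star(t)-p(\vartheta(t))\|_1\le\delta\qquad\text{for all }t\ge0,$$
*for some continuous $\vartheta:[0,\infty)\to[0,1]$ with $\vartheta(0)=0$ and $\vartheta(t)=1$ for all large $t$.*

The function $\vartheta$ may depend on the flow and its parameters, and we do not claim that it is monotone. By continuity, attention still passes near every point of the path in order.

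**Frequency does not determine the outcome.** Since $c_\star(0)=\mathbb P(\cdot|\star)$, the point $p(0)$ prescribes the token frequencies up to $\delta$. The final pattern $p(1)$ can be chosen independently. Thus the frequency bias of [1, Theorem 3] has no all-time extension from distinct tokens to almost distinct ones, however small the tolerance.

The number of classes in Theorem 3 depends on the path. Few classes already suffice for very long paths.

**Theorem 4 (Exponentially many reversals).** *For every integer $D\ge1$ there is a $2^{-D}$-pure dataset, with $O(D)$ classes, $O(D)$ occurring tokens and $\epsilon=2^{-O(D)}$, on which there are times $t_1<\dots<t_{2^D+1}$ with*
$$c_{1|\star}(t_j)\ge0.99\ \text{ for odd }j,\qquad c_{2|\star}(t_j)\ge0.99\ \text{ for even }j.$$

The oscillation can also serve as the clock of a computation.

**Theorem 5 (The fate of a common token is PSPACE-hard).** *The input is a rational table of $\mathbb P(l|n)$ over the occurring tokens, the number $M$ in binary, and rational learning rates. It is PSPACE-hard to distinguish between the two cases*

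- *$c_{1|\star}(t)\ge0.99$ for all large $t$;*
- *$c_{2|\star}(t)\ge0.99$ for all large $t$.*

*This holds even for $0.01$-pure datasets.*

## 7 Discussion and Limitations

**Relation to the original theorems.** Our examples have many common tokens and no symmetry, so they do not contradict [1]. They show that its structural hypotheses cannot be replaced by weak correlation, however weak.

**Exactly distinct tokens.** Every token in our construction is common. For fixed $M$ and learning rates, one can give each class a distinct token of sufficiently small probability. By continuous dependence on the data, this changes the trajectory arbitrarily little on any given finite interval. The traversal and the reversals therefore survive, with an arbitrarily small loss of accuracy. We make no claim about $t\to\infty$ after this change.

**Scales.** These are worst-case constructions, and the motion is extremely slow. The count in Theorem 4 is exponential in the number of classes and occurring tokens. It is not exponential in $M$, since Assumption 1 pads the vocabulary with unused tokens. The lower bound in (WC) itself requires a large vocabulary when overlaps are small. We do not treat finite sequences or stochastic gradients.

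## 8 Conclusion and Future Work

In the regime studied here, weak overlaps between classes can encode any polynomial landscape for attention, and with it any path and any polynomial-space computation. A general theory of token selection in this model must therefore restrict how classes overlap, or restrict the training horizon. It remains to find natural conditions on the overlaps under which the orderly scan of [1] persists.

## A Proofs for Section 3

**Lemma 1.** Differentiating the normalization gives $df_n=P_n^\perp\operatorname{diag}(f_n)\,dz$. Hence
$$\nabla_zE_{nn'}=\operatorname{diag}(f_n)P_n^\perp f_{n'}+\operatorname{diag}(f_{n'})P_{n'}^\perp f_n.$$
Summing and using $P_n^\perp f_n=0$ proves (3). Since $G$ has constant diagonal,
$$\nabla\ln\det G=2\sum_{n<n'}(G^{-1})_{nn'}\nabla E_{nn'}.$$
Off the diagonal, the matrix $\beta$ in (2) equals $-G^{-1}$. ∎

**Equation (5).** Up to a positive factor, $\tilde c_n$ has entries $\sqrt{w_l}$ on its own tokens and $\epsilon a_{nl}\sqrt{w_l}$ on the others. With this scaling,
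$$\|\tilde c_n\|^2=\Sigma_n+\epsilon^2\sum_{o(l)\ne n}a_{nl}^2w_l,$$
$$\tilde c_n^\top\tilde c_{n'}=\epsilon\bar E_{nn'}\sqrt{\Sigma_n\Sigma_{n'}}+\epsilon^2\sum_{o(l)\notin\{n,n'\}}a_{nl}a_{n'l}w_l .$$
On $U_N$ we have $N^{-4}\le w_l\le N^4$, and $\partial w_l/\partial z_l=2w_l$. Normalizing gives (5). The same description gives (6) and shows that the dataset is $O(\epsilon)$-pure. ∎

Both flows leave the logits of non-occurring tokens at zero. They also preserve $\sum_lz_l=0$, because $F$ is unchanged when a constant is added to $z$.

## B Proofs for Section 4

### B.1 Proof of Lemma 2

Given $W=F^\top Y$, the decoder of least norm is $FG^{-1}W$. Therefore $\mu^{-2}$ is the minimum of
$$Q(W)=\langle W,G^{-1}W\rangle\quad\text{subject to}\quad W_{nn}-W_{nj}\ge1\quad(j\ne n).$$
Let $W^*$ be the minimizer. Let $W_0\in\mathbb R^{K\times M}$ have rows $e_n-\mathbf 1/M$. It satisfies every constraint with equality, and $W_0W_0^\top=I-\mathbf 1\mathbf 1^\top/M$. Put $\Delta=W^*-W_0$.

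The matrix $X=(I-E)W_0$ has zero row sums. For $j\ne n$,
$$X_{nj}=-E_{nj}-\frac{1-\sum_{n'}E_{nn'}}M\le0,$$
where $E_{nj}=0$ for $j>K$. Here we used that $E$ is small and has nonnegative entries. Consequently
$$\langle X,\Delta\rangle=\sum_{n,\,j\ne n}(-X_{nj})(\Delta_{nn}-\Delta_{nj})\ge0.$$
Since $G^{-1}W_0=X+O(\epsilon^2)$ and $G^{-1}\succeq I/2$,
$$0\ge Q(W^*)-Q(W_0)\ge-O(\epsilon^2)\|\Delta\|+\tfrac12\|\Delta\|^2.$$
Thus $\Delta=O(\epsilon^2)$ and $Q(W^*)=Q(W_0)+O(\epsilon^4)$. As $\operatorname{tr}E=0$,
$$Q(W_0)=\operatorname{tr}G^{-1}-\frac{\mathbf 1^\top G^{-1}\mathbf 1}M=K-\frac KM+\operatorname{tr}E^2+O(\epsilon^3).$$
By (5), $\operatorname{tr}E^2=2\epsilon^2H+O(\epsilon^3)$. Finally, $\Lambda=G^{-1}W^*$ satisfies
$$\Lambda\Lambda^\top=G^{-1}(I+O(\epsilon^2))G^{-1}=I-2E+O(\epsilon^2).\qquad∎$$

### B.2 Proof of Theorem 1

**Reduced flow.** By Lemma 1, this is gradient flow on $\Phi=-\ln\det G$, with a time change that tends to infinity. By (5),
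$$\Phi=\epsilon^2H+O(\epsilon^3),\qquad\nabla\Phi=\epsilon^2\nabla H+O(\epsilon^3)\qquad\text{on }U_N.$$
Monotonicity of $\Phi$ gives (a). A gradient trajectory confined to a compact set has a critical limit point $z_\infty$, and $\Phi$ decreases to $\Phi(z_\infty)$. This gives (b).

**Exact flow, Step 1: a change of time.** Put $g=-\ln(e^{K\mathcal L}-1)$ and $\kappa=\eta_Z/\eta_Y$. In the time $u$ defined by $du=\eta_Y\,dt/(K(1+e^g))$, equation (1) becomes
$$Y'=\nabla_Yg,\qquad z'=\kappa\nabla_zg.$$

Expanding the product $e^{K\mathcal L}$ gives $e^{-g}=\sum_Ie^{-q_I}$. Here $I$ ranges over the $M^K-1$ nonempty sets of pairs $(n,j)$ with at most one pair per class, and $q_I=\sum_{(n,j)\in I}q_{nj}$.

The numbers $e^{g-q_I}$ form a probability distribution. Its marginals $\pi_{nj}=\partial g/\partial q_{nj}$ satisfy $1\le\sum\pi_{nj}\le K$. Let $\Pi$ have rows $\sum_j\pi_{nj}(e_n-e_j)^\top$. Then
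$$\nabla_Yg=F\Pi,\qquad\nabla_zg=\sum_n\operatorname{diag}(f_n)P_n^\perp Y\Pi^\top e_n. \tag{8}$$
So $\|\nabla_Yg\|\le\sqrt2K$ and $\|\nabla_zg\|\le\sqrt2K\|Y\|$, which give
$$\|Y(u)\|\le\sqrt2Ku,\qquad\|z(u)\|\le\kappa K^2u^2. \tag{9}$$
The solution therefore exists for all $u$. The map $u\mapsto t$ is a bijection of $[0,\infty)$, with $t\ge Ku/\eta_Y$.

Put $\nu=\langle\nabla_Yg,Y\rangle$. We will use three facts:
$$g\le\min q_{nj}\le\mu(z)\|Y\|,\qquad g\le\nu\le g+K\ln M,\qquad\|\nabla_Yg\|\ge\mu(z). \tag{10}$$
The first follows from the singleton sets $I$. The second holds because $\nu-g$ is the entropy of the distribution above. For the third, pair $\nabla_Yg$ with a unit decoder of margin $\mu(z)$.

**Step 2: the decoder becomes nearly optimal before attention moves.** Let $u_1=\epsilon^{-4}\ln M$. By (9) and Assumption 1, $\|z\|\le\epsilon$ on $[0,u_1]$, so (a) holds there. By Lemma 2, the minimum $\underline\mu$ of $\mu(z)$ over this interval satisfies
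$$\underline\mu\ge\mu(0)-O(\epsilon^3),\qquad\underline\mu\ge(2K)^{-1/2}.$$

Let $\ell=\int_0^{u_1}\|Y'\|\,du$. Then $\ell\ge\|Y(u_1)\|$ and $\ell\ge\underline\mu u_1$. Since $g'\ge\|Y'\|^2\ge\underline\mu\|Y'\|$ and $g(0)\ge-K\ln M$,
$$g(u_1)\ge\underline\mu\ell-K\ln M>0,\qquad\frac{g(u_1)}{\|Y(u_1)\|}\ge\underline\mu-\frac{K\epsilon^4}{\underline\mu}\ge\mu(0)-O(\epsilon^3).$$

**Step 3: the normalized margin increases.** For $u\ge u_1$ we have $0<g\le\nu$. Let $\nabla_Y^\perp g$ be the component of $\nabla_Yg$ orthogonal to $Y$. As in [8],
$$\Big(\ln\frac g{\|Y\|}\Big)'=\frac{g'}g-\frac\nu{\|Y\|^2}\ge\frac{g'-\nu^2/\|Y\|^2}{g}=\frac{\|\nabla_Y^\perp g\|^2+\kappa\|\nabla_zg\|^2}{g}. \tag{11}$$
Thus $\mu(z(u))\ge g/\|Y\|\ge\mu(0)-O(\epsilon^3)$. Lemma 2 turns this into (a).

**Step 4: a nearly critical limit point.** Suppose $z$ stays in $U_N$. Then $g'\ge\mu^2\ge1/(2K)$, so $g$ and $\|Y\|$ tend to infinity, and $\mathcal L\to0$. The ratio $g/\|Y\|$ increases to a finite limit $\mu_\infty$. By (10), $\nu/\|Y\|$ has the same limit.

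By (9) and (10), $g$ grows at most linearly, so $\int^\infty du/g=\infty$. The left side of (11) is integrable. Hence $\nabla_Y^\perp g\to0$ and $\nabla_zg\to0$ along some sequence of times tending to infinity. Pass to a subsequence along which
$$(z,\ Y/\|Y\|,\ \Pi)\to(z_\infty,\ \hat Y,\ \Pi_\infty).$$

At this limit $F\Pi_\infty=\mu_\infty\hat Y$. The third fact in (10) gives $\mu_\infty\ge\mu(z_\infty)$. The first shows that $\hat Y$ has margin at least $\mu_\infty$. Therefore $\mu_\infty=\mu(z_\infty)$ and $\hat Y=\mu_\infty F\Lambda$. Since $F$ has full column rank, $\Pi_\infty=\mu_\infty^2\Lambda$.

Divide the second formula in (8) by $\|Y\|$, take the limit, and apply (3). This gives
$$0=\sum_{n<n'}(\Lambda\Lambda^\top)_{nn'}\nabla E_{nn'}=-\epsilon^2\nabla H(z_\infty)+O(\epsilon^3).$$
Moreover, $\liminf_u\mu(z(u))\ge\mu_\infty=\mu(z_\infty)$. With Lemma 2, this proves (b). ∎

## C Proofs for Section 5

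### C.1 Proof of Lemma 3

**Step 1: every derivative of $\phi$ takes both signs.** By strong convexity and the implicit function theorem, $\phi$ is smooth on $\mathbb R$. It is positive and even. Its derivative is $2Ae^{-\sigma}$, evaluated at the minimizer, and this takes both signs. Testing $\sigma=2\sigma'=\frac43\ln|A|$ shows that $\phi(A)=O(|A|^{2/3})$ at infinity.

Suppose that $\phi^{(j)}$ does not take both signs, for some $j\ge2$. Let $\psi\ge0$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. As $L\to\infty$,
$$\int\phi^{(j)}(A)\psi(A/L)\,dA=(-L)^{-j}\int\phi(A)\psi^{(j)}(A/L)\,dA=O(L^{5/3-j})\to0.$$
This forces $\phi^{(j)}\equiv0$. Then $\phi$ is a polynomial of sublinear growth, hence constant, a contradiction.

**Step 2: positive combinations give all Taylor coefficients.** For $A>0$ and $b\in\mathbb R$, let
$$v(A,b)=\big(b^j\phi^{(j)}(A)/j!\big)_{j=1}^k.$$
We claim that these vectors generate $\mathbb R^k$ as a convex cone. Otherwise some $\lambda\ne0$ has $\langle\lambda,v(A,b)\rangle\ge0$ for all $A$ and $b$. Let $j$ be the largest index with $\lambda_j\ne0$. Letting $b\to\pm\infty$ gives $\lambda_j(\pm1)^j\phi^{(j)}(A)\ge0$ for all $A>0$. Since $\phi$ is even, $\lambda_j\phi^{(j)}\ge0$ on all of $\mathbb R$. This contradicts Step 1.

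Fix finitely many generators $v_a=v(A^{(a)},b^{(a)})$ whose cone contains all the vectors $\pm e_j$, and hence is $\mathbb R^k$. Representing $-\sum_av_a$ in this cone gives a vanishing combination with all coefficients at least $1$. It follows that every $v\in\mathbb R^k$ can be written as
$$v=\sum_a\alpha_av_a,\qquad1\le\alpha_a\le O_k(1+\|v\|).$$

**Step 3: powers of linear forms.** The identity
$$x_{l_1}\cdots x_{l_j}=\frac1{2^jj!}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\Big(\sum_i\sigma_ix_{l_i}\Big)^j$$
writes $V$ as a constant plus at most $2^kr$ terms $\tau\,u(x)^j$. Here $1\le j\le k$, $|\tau|\le B$, and $u$ is linear with $|u|,\|\nabla u\|\le k$ on $\Delta_d$.

For each term, apply Step 2 to $v=\tau\delta^{-j}e_j$, where $\delta>0$ is small. The weights are $O_k(B\delta^{-k})$. Taylor's theorem gives
$$\sum_a\alpha_a\,\phi\big(A^{(a)}+\delta b^{(a)}u(x)\big)=\text{const}+\tau\,u(x)^j+O_k(B\delta),$$
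with the same error bound for the gradient. For small $\delta$, each argument lies in $[A^{(a)}/2,\,2A^{(a)}]$, so each summand is a gadget. Sum over the terms and take $\delta=B^{-O_k(1)}$ small enough. ∎

### C.2 Proof of Theorem 2

Take the gadgets of Lemma 3, and put $\omega=1/(4B^2)$ and $\tilde H=H-\Psi_0$. Set $\bar p_l=\sqrt{x_l^0}$ for $l\le d$. Give the token of class $n\ne\star$ the base weight $e^{s_n^*(x^0)/2}$. Then $z=0$ corresponds to $(x^0,s^*(x^0))$, and initially $\tilde H\le1+\omega$. Strong convexity gives
$$\tilde H(x,s)\ge V(x)-\omega+\tfrac14\|s-s^*(x)\|^2. \tag{12}$$

**Confinement.** Let
$$U=\{(x,s):x\in S,\ \|s-s^*(x)\|\le3\}.$$
On $U$, each $s_n$ is $O_k(1)$ and each $x_l$ is at least $1/B$. Up to a common constant, the occurring logits are $\frac12\ln(x_l/x_l^0)$ and $\frac12(s_n-s_n^*(x^0))$. That constant is determined by $\sum z_l=0$. Hence, for some $N=B^{O_k(1)}$, the family has size $N$ and $U$ corresponds to a subset of $U_N$.

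Suppose $\tilde H$ first reaches $3/2$ at some finite time. Until then (12) gives $V<2$, so $x\in S$ by continuity. Since $V\ge0$ on $S$, (12) also gives $(x,s)\in U$. Theorem 1(a) now yields $\tilde H\le1+\omega+O(\epsilon)<3/2$ at that time, a contradiction.

So the trajectory stays in $U$. With (6), this proves (b). Purity follows from Appendix A.

**Arrival.** Let $(x,s)$ be the limit point from Theorem 1(b). The map $(x,s)\mapsto z$ has derivative of norm $B^{O_k(1)}$ on $U$, so $\nabla_{x,s}H=O(\epsilon)$ at this point. Strong convexity gives $\|s-s^*(x)\|=O(\epsilon)$. Therefore
$$\nabla\Psi(x)=\nabla_xH(x,s^*(x))=O(\epsilon),\qquad H(x,s)=\Psi(x)+O(\epsilon).$$
It follows that $V(x)\le B\|\nabla V(x)\|\le B\omega+O(\epsilon)$. Using (12) and Theorem 1(b),
$$\limsup_{t\to\infty}V(x(t))\le\tilde H(x,s)+\omega+O(\epsilon)\le(B+2)\omega+O(\epsilon)<1/B.$$
This proves (c).

**Weak correlations.** Delete the row and column of $\star$ from $\bar E$. What remains is block diagonal, with blocks
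$$\bar E_{ii'}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\bar E_{ii'}\ge2.$$
The corresponding Schur complement is $-2\sum_i\bar E_{\star i}\bar E_{\star i'}/\bar E_{ii'}$. By (7), on $U$ it is at most a negative constant depending only on $k$. Thus $\bar E$ and $\bar E^{-1}$ both have norm at most $B^{O_k(1)}$.

By (5), every eigenvalue of $E$ has absolute value between $\epsilon B^{-O_k(1)}$ and $\epsilon B^{O_k(1)}$. Since $6/\sqrt M\le6\epsilon^{3/2}$, condition (WC) holds when $C_k$ is large enough. ∎

### C.3 Proof of Corollary 1

**Encoding.** Let $\rho$ be a sufficiently small power of $1/B$. Use $d=J+2$ tokens and encode $(\theta,y)$ affinely:

- For $l<m$, put $x_l=(1-8(J+1)\rho)\,y_l+\rho$.
- For each variable $v\in\{\theta,y_m,\dots,y_J\}$, use an extra token with coordinate $\rho(v+2)$.
- Give token $m$ the remaining mass. It serves as the dependent coordinate in Theorem 2.

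On the graph of $\Gamma$, every coordinate is at least $\rho$ and $\|x-\xi(\theta)\|_1=O(J\rho)$.

Consider the tube $\theta\in[-1,3]$, $\|y-\Gamma(\theta)\|\le\varrho$. Choose $\varrho=B^{-O_k(1)}$ so that $\varrho\le\rho/(2J)$ and $\partial_yR(\theta,y)$ is within $1/(2B)$ of $\partial_yR(\theta,\Gamma(\theta))$ in operator norm. In the tube, every $x_l$ is at least $\rho/2$, and
$$\|(\partial_yR)^{-1}\|_{\rm op}\le2B,\qquad\|R(\theta,y)\|\ge\frac{\|y-\Gamma(\theta)\|}{2B}.$$

For $x,x'\in\Delta_d$, Cauchy–Schwarz and $\sum_l\sqrt{x_l}\ge1$ give
$$\|\operatorname{att}(x)-\operatorname{att}(x')\|_1\le2\sqrt{d\,\|x-x'\|_1}. \tag{13}$$
Our choice of $\rho$ can therefore ensure that $\operatorname{att}(x)$ is within $1/(2B)$ of $\operatorname{att}(\xi(\theta))$ throughout the tube.

**The valley.** Put $\Omega=4B/\varrho$ and
$$V=\Omega^2\|R(\theta,y)\|^2+(\theta-1)^2.$$
Let $x^0$ encode $(0,\Gamma(0))$, so that $V(x^0)=1$. On the boundary of the tube $V\ge4$. Hence $S$ lies inside the tube.

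On $S$, the formula $\nabla_yV=2\Omega^2(\partial_yR)^\top R$ gives $\Omega^2\|R\|\le B\|\nabla_yV\|$. Then
$$\partial_\theta V=2\Omega^2(\partial_\theta R)^\top R+2(\theta-1)$$
gives $|\theta-1|\le B^{O_k(1)}\|\nabla V\|$. Since $V\le2$ on $S$,
$$V\le\sqrt2\,\big(\Omega\|R\|+|\theta-1|\big)\le B^{O_k(1)}\|\nabla V\|.$$

Each of $\theta,y_1,\dots,y_J$ is an affine function of a single coordinate of $x$. As a polynomial in $x$, $V$ thus has degree at most $2k$, $O_k(\sum r_j^2)$ monomials and coefficients of size $B^{O_k(1)}$. It satisfies a gradient inequality of the same form.

Apply Theorem 2 with $B$ replaced by a sufficiently large power of $B$, and read $\theta(t)$ off $x(t)$. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 3

Put $\psi(\theta)=\min\{1,\max\{0,2\theta\}\}$. On $[-1,3]$, define
$$\xi^0_l(\theta)=\frac{p_l(\psi(\theta))^2}{\|p(\psi(\theta))\|_2^2}.$$
Then $\operatorname{att}(\xi^0)=p\circ\psi$. The Bernstein polynomials of $\xi^0$ on this interval take values in $\Delta_m$ and converge uniformly. By (13), one of them, $\xi$, satisfies $\|\operatorname{att}(\xi)-p\circ\psi\|_1\le\delta/2$ everywhere.

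The equations $y_l-\xi_l(\theta)=0$, for $l<m$, define a regular branch. Apply Corollary 1 with a size $B\ge\max\{2,2/\delta\}$, and take $\vartheta(t)=\psi(\theta(t))$. ∎

### D.2 Proof of Theorem 4

Represent each complex unknown by two real ones, and consider
$$(1-\mathrm i\theta)\zeta_0=1+\mathrm i\theta,\qquad\zeta_{j+1}=\zeta_j^2\quad(0\le j\le D+1),\qquad y_1=\frac{1+\operatorname{Re}\zeta_{D+2}}2.$$
The solution has $|\zeta_j|=1$ and
$$y_1=\frac{1+\cos(2^{D+3}\arctan\theta)}2.$$

The Jacobian in the unknowns is block lower bidiagonal. Its diagonal blocks have inverses of operator norm at most $1$, and its other blocks have operator norm at most $2$. So this is a regular branch of degree $2$ and size $B=2^{O(D)}$, with $O(D)$ equations of bounded length. We may assume $B\ge\max\{100,2^D\}$.

Apply Corollary 1 with $m=2$. The function $\theta(t)$ starts at $0$ and eventually exceeds $1/2$, and $\arctan(1/2)>\pi/8$. The angle $2^{D+3}\arctan\theta(t)$ therefore passes through $0,\pi,\dots,2^D\pi$ in order. At these times the output alternates between $e_1$ and $e_2$. ∎

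### D.3 Proof of Theorem 5

**Step 1: the source problem.** The input consists of Boolean circuits for a bijection $T$ of $\{\pm1\}^b$ and its inverse, a string $a_0$, and a positive integer $n$ in binary. Write $a_i=T^i(a_0)$ for $i\in\mathbb Z$. The task is to find the first bit of $a_{2n}$.

This problem is PSPACE-hard (see also [16]). By Bennett's theorem [15], every language in PSPACE is decided by a reversible Turing machine in polynomial space. Add a sufficiently long counter that advances only after the machine halts. Extend the resulting partial injection to a bijection by a direction bit, which flips whenever the next step in the current direction is undefined. Let the first bit record acceptance, and take $2n$ above the running time and below the counter's range.

We construct a regular branch that performs this iteration.

**Step 2: two registers.** Assume the circuits have fan-in two, and replace each gate by its multilinear extension. This extends $T$ and $T^{-1}$ to polynomial self-maps $T_+$ and $T_-$ of $[-1,1]^b$. Their Jacobians have $\ell_\infty$ operator norm at most $L=2^{\text{total circuit size}}$. In Steps 2 and 3, all norms are $\ell_\infty$ norms or their operator norms.

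Let $\chi(v)=(3v-v^3)/2$. It is odd, fixes $\pm1$, and preserves both $[-1,1]$ and $[0.7,1]$. On these intervals its derivative is bounded by $1.5$ and $0.8$ respectively. Choose the least $j$ with $\tau:=0.8^j\le10^{-7}/L$. The $j$-fold iterate satisfies
$$|\chi^j(v)-\operatorname{sign}v|\le\tau,\qquad|(\chi^j)'(v)|\le\tau\qquad\text{for }0.7\le|v|\le1.$$

For a phase $\varphi$ and registers $u,v\in[-1,1]^b$, put $\hat u=\chi^j(u)$ and $\hat v=\chi^j(v)$ coordinatewise. Define
$$w=\frac{1+\chi^{3j}(\cos\varphi)}2,\qquad\lambda=\frac{1+\chi^{3j}(\sin\varphi)}2,$$
$$\mathcal G_1=\big(\hat u,\ \lambda T_+\hat u+(1-\lambda)T_-\hat u\big),\qquad\mathcal G_2=\big(\lambda T_-\hat v+(1-\lambda)T_+\hat v,\ \hat v\big),$$
and $\mathcal G=w\mathcal G_1+(1-w)\mathcal G_2$. The map $\mathcal G$ sends the cube $[-1,1]^{2b}$ to itself. As the phase turns, each register in turn is read while the other is rewritten.

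The intended contents of the registers are, for $i\in\mathbb Z$,
$$r(\varphi)=\begin{cases}\big(a_{2i},\ \lambda a_{2i+1}+(1-\lambda)a_{2i-1}\big),&|\varphi-2i\pi|\le\pi/2,\\ \big(\lambda a_{2i}+(1-\lambda)a_{2i+2},\ a_{2i+1}\big),&|\varphi-(2i+1)\pi|\le\pi/2.\end{cases}$$
The formulas agree at shared endpoints, so $r$ is continuous.

**Step 3: a continuous fixed point.** We claim that at every point of the cube within $0.2$ of $r(\varphi)$,
$$\|\mathcal G-r(\varphi)\|\le3L\tau,\qquad\|\partial_{u,v}\mathcal G\|\le2L\tau. \tag{14}$$

Suppose $|\varphi-2i\pi|\le\pi/2$. The other case is the same with the registers exchanged. Since $u$ is within $0.2$ of $a_{2i}$, the map $\mathcal G_1$ is within $L\tau$ of $r(\varphi)$ and has Jacobian norm at most $L\tau$. It remains to control $\mathcal G_2$.

- If $\cos\varphi\ge0.7$, then $1-w\le0.8^{3j}$. So $\mathcal G_2$ adds at most $2\tau$ to the error and at most $L\,1.5^j\,0.8^{3j}\le L\tau$ to the Jacobian norm.
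- Otherwise $|\sin\varphi|\ge0.7$, so $\lambda$ is within $\tau/2$ of $0$ or $1$. Then $r(\varphi)$ is within $\tau$ of $(a_{2i},a_{2i\pm1})$, where the sign is that of $\sin\varphi$. In particular, $v$ is within $0.3$ of $a_{2i\pm1}$. Hence $\mathcal G_2$ is within $(L+2)\tau$ of $r(\varphi)$ and has Jacobian norm at most $L\tau$.

This proves (14). By the contraction principle, $\mathcal G$ has a unique fixed point in this neighborhood, and it lies within $3L\tau$ of $r(\varphi)$. Uniqueness and compactness make it continuous in $\varphi$. At $\varphi=0$ it equals $r(0)$.

**Step 4: a regular branch.** Take $\zeta_0$ from Appendix D.2 and compute $e^{\mathrm i\varphi}=\zeta_0^{4n}$ with $O(1+\log n)$ multiplications. Thus $\varphi=8n\arctan\theta$.

Introduce an unknown and a defining equation for each intermediate value in this computation and in $\mathcal G$. Add the equations $(u,v)=\mathcal G$ and $y_1=(1+u_1)/2$. There are polynomially many equations, of degree at most $3$ and with bounded coefficients. On the solution from Step 3, all unknowns lie in $[-1,1]$.

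The equations for the intermediate values are triangular. Eliminating them shows that the Jacobian determinant has absolute value
$$(1+\theta^2)\,|\det(I-\partial_{u,v}\mathcal G)|\ge2^{-2b}.$$
By Cramer's rule, we have a regular branch of size $B$ with $\log B$ polynomial in the input length. We may assume $B\ge\max\{200,8n\}$.

If $|\theta-1|\le1/B$, then $|\varphi-2\pi n|\le1$, so $u$ is within $3L\tau$ of $a_{2n}$. By (13), $\operatorname{att}(y_1,1-y_1)$ is then within $0.002$ of $e_1$ or $e_2$, according to the first bit of $a_{2n}$. Corollary 1 gives the two cases of the theorem.

**Step 5: the dataset is computable in polynomial time.** The polynomial $V$ has degree at most $6$ and explicit rational coefficients. So Lemma 3 needs only one fixed finite set of generators. Their parameters can be taken rational, since generating $\mathbb R^6$ as a cone is an open condition.

The minimizer of $h$ satisfies $\sigma=2\sigma'$ and $e^{3\sigma'}-e^{\sigma'}=A^2$. The generators, and the fixed combinations of them that we use, can therefore be taken algebraic. The point $\Gamma(0)$ is obtained by evaluating the gates at $r(0)$. Hence all base weights and leak coefficients can be approximated within any fixed power of $1/B$ in polynomial time.

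Round the base weights and the numbers $\sqrt{\alpha_i}$ to rationals at a sufficiently fine such precision, keeping $\alpha_i\ge1$. The error in Lemma 3 then stays below $\omega=1/(4B^2)$. Initially $x\in S$ and $\tilde H\le5/4$. With these facts the confinement, arrival and weak-correlation arguments of Appendix C.2 apply as before.

Finally, $\epsilon$, $M$ and the learning rates can be chosen to satisfy Assumption 1 with $O(\log B)$ bits. ∎
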